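# The Invariance Threshold of Out-of-Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for out-of-distribution (OOD) generalization try to make learned features invariant across domains. Ye et al. measure invariance by the *variation*, the total variation distance between one-dimensional projections of the class-conditional features. Their general error bound degenerates as the feature dimension grows, and their bound for linear top models does not cover multi-class accuracy.

We determine how much invariance accuracy requires. Consider a $K$-class linear top model with normalized margin $\gamma$, and suppose that every $r$-dimensional projection of the features has variation at most a small $\varepsilon$. For $K$ large in terms of $\gamma$, accuracy is guaranteed to transfer precisely when
$$r+\ln(1/\varepsilon)\ \gtrsim\ \gamma^{-2}\ln K,$$
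with absolute constants in both directions. Sufficiency follows from random projection and a dimension-free Cramér–Wold inequality. For necessity, we construct a problem with the identity expansion function and variation $K^{-c/\gamma^2}$ on which accuracy falls from 99% to 1%. As a consequence, no model selection rule is reliable below the threshold.

## 1 Introduction

A classifier is trained on a set $\mathcal E_{avail}$ of domains and then deployed on a larger set $\mathcal E_{all}$. A common way to prepare for this is to learn features whose distribution changes little between domains. High-dimensional distributions are hard to compare, so algorithms compare covariances [SS16], kernel means [LPWK18], or the outputs of a discriminator [GUA+16].

Ye et al. [YXC+21] gave this idea a quantitative form. They measure invariance one linear feature at a time, and they assume an *expansion function* that carries invariance from $\mathcal E_{avail}$ to $\mathcal E_{all}$. If the resulting variation is $\varepsilon$, they bound the OOD error by $O(\varepsilon^{\alpha^2/(\alpha+d)^2})$. Here $d$ is the feature dimension and $\alpha$ describes the regularity of the feature densities. For linear top models they obtain $O(\varepsilon)$, provided that the loss is a sum of functions of single logits.

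Their experiments have $d=2048$ and report multi-class accuracy, which is not such a sum. Their motivating question therefore remains open in the standard setting: what invariance guarantees that a linear top model stays accurate?

We answer this question for invariance of linear projections. Such a requirement can be strengthened by comparing projections of higher dimension $r$, or by demanding a smaller variation $\varepsilon$. We show that the two are interchangeable. Up to constants, one more dimension is worth one more bit of precision, and the total needed is the Johnson–Lindenstrauss dimension
$$J=\gamma^{-2}\ln K.$$
In particular, the one-dimensional variation of [YXC+21] guarantees accuracy at the level $K^{-\Theta(1/\gamma^2)}$, and no sooner.

**Contributions.**

- We prove OOD bounds that do not depend on the feature dimension and need no density. They hold even when the variation is averaged over directions.
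- We prove a matching lower bound, valid against all projections of dimension up to $cJ$, including those chosen with knowledge of the classifier and the test domain. It is tight up to absolute constants once $K$ is slightly more than quasi-polynomial in $1/\gamma$, and nearly tight for polynomial $K$.
- We show that below the threshold every model selection rule can fail, even with the smallest possible expansion function.

Sections 2 and 3 set up the problem. Section 4 states the bounds, and Section 5 applies them to model selection. Section 6 discusses earlier work, Section 7 concludes, and Section 8 contains the proofs.

## 2 Preliminary

We use the setting of [YXC+21]. The label set is $\mathcal Y=[K]$, and labels are uniform in every domain. A classifier has the form $f=g\circ h$, with feature extractor $h:\mathcal X\to\mathbb R^d$ and top model $g:\mathbb R^d\to\mathbb R^K$. We normalize so that $\|h(x)\|\le1$, and write $P^e_y$ for the law of $h(X^e)$ given $Y^e=y$.

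A *linear top model* is $g(v)=Av+A_0$, where every row of $A$ satisfies $\|A_y\|\le1$. The margin of $(v,y)$ is $g_y(v)-\max_{y'\ne y}g_{y'}(v)$. For $0\le\gamma\le1$, put
$$\mathcal L_\gamma(\mathcal E,f)=\sup_{e\in\mathcal E}\mathbb P\big[\text{the margin of }(h(X^e),Y^e)\text{ is at most }\gamma\big].$$
Thus $\mathcal L_0$ is the worst-domain classification error, with ties counted as errors.

Total variation distance is denoted by $\rho$, and $\Pi P$ is the image of a law $P$ under a map $\Pi$. The letter $Z$ denotes an independent standard Gaussian vector.

## 3 Framework of the Invariance Threshold

For a scalar or vector feature $\phi$, the variation is
$$\mathcal V(\phi,\mathcal E)=\max_{y}\sup_{e,e'\in\mathcal E}\rho\big(\mathbb P(\phi(X^e)\mid y),\,\mathbb P(\phi(X^{e'})\mid y)\big).$$

**Definition 3.1 (Projected variation).** For $r\ge1$, and for $\beta$ uniform on the unit sphere,
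$$\mathcal V_r(h,\mathcal E)=\sup_{\Pi\in\mathbb R^{r\times d}}\mathcal V(\Pi h,\mathcal E),\qquad \overline{\mathcal V}(h,\mathcal E)=\mathbb E_\beta\,\mathcal V(\beta^\top h,\mathcal E).$$

The integrand is lower semicontinuous, hence measurable. We have $\overline{\mathcal V}\le\mathcal V_1\le\mathcal V_r$, and $\mathcal V_1$ is the quantity $\mathcal V^{\sup}$ of [YXC+21].

**Definition 3.2 (Worst-case error).** Let
$$\mathrm{err}_\gamma(f)=\mathcal L_0(\mathcal E_{all},f)-\mathcal L_\gamma(\mathcal E_{avail},f).$$
Define $\Delta_{K,\gamma}(r,\varepsilon)$ as the supremum of $\mathrm{err}_\gamma(f)$ over all dimensions $d$, all $K$-class problems, and all $f$ with a linear top model and $\mathcal V_r(h,\mathcal E_{all})\le\varepsilon$.

**Relation to the expansion function.** An expansion function is an increasing function $s$ with $s(x)\ge x$ and $s(0+)=s(0)=0$. We say that $s$ *applies to* $h$ if
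$$\mathcal V(\beta^\top h,\mathcal E_{all})\le s\big(\mathcal V(\beta^\top h,\mathcal E_{avail})\big)\quad\text{for every unit vector }\beta.$$
The learnability hypothesis in the upper bounds of [YXC+21] supplies this property. It implies
$$\overline{\mathcal V}(h,\mathcal E_{all})\le\mathcal V_1(h,\mathcal E_{all})\le s\big(\mathcal V_1(h,\mathcal E_{avail})\big).\tag{3.1}$$

**Role of the margin.** Even in the plane, two laws can have arbitrarily close one-dimensional projections and give very different mass to a quadrant [Zai94]. The margin excludes this instability without assuming a density.

## 4 Generalization Bound

**Theorem 4.1 (Main Theorem).** *There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$, $K\ge2$, $r\ge1$, $0<\varepsilon\le1$ and $J=\gamma^{-2}\ln K$.*

1. *If $r+\ln(1/\varepsilon)\ge CJ$, then $\Delta_{K,\gamma}(r,\varepsilon)\le\varepsilon+0.01$.*
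2. *If $r+\ln(1/\varepsilon)\le cJ$ and*
$$\ln K\ge\big(\ln\tfrac1\gamma\big)^{C\ln\ln\ln(1/\gamma)},\tag{4.1}$$
*then $\Delta_{K,\gamma}(r,\varepsilon)\ge0.98$.*

Part 2 needs some lower bound on $K$, because the $K$ logits determine the prediction and so $r=K$ always suffices.

The upper bound starts from a statement about arbitrary top models. For a loss $\ell$ with values in $[0,1]$, define the smoothed risk
$$\mathcal L^\sigma(\mathcal E,f)=\sup_{e\in\mathcal E}\mathbb E\,\ell\big(g(h(X^e)+\sigma Z),Y^e\big).$$

**Theorem 4.2 (General Top Model).** *For all laws $P,Q$ on the unit ball of $\mathbb R^d$, all $\sigma>0$ and all $p>1$,*
$$\rho\big(P*\mathcal N(0,\sigma^2I),\,Q*\mathcal N(0,\sigma^2I)\big)\le \mathrm e^{6p^2/\sigma^2}\big(\mathbb E_\beta\,\rho(\beta^\top P,\beta^\top Q)\big)^{1-1/p}.\tag{4.2}$$
*Consequently, for every measurable $g$,*
$$\mathcal L^\sigma(\mathcal E_{all},f)-\mathcal L^\sigma(\mathcal E_{avail},f)\le \mathrm e^{6p^2/\sigma^2}\,\overline{\mathcal V}(h,\mathcal E_{all})^{1-1/p}.$$

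**Theorem 4.3 (Linear Top Model).** *If $g$ is linear, then for all $\gamma,\eta\in(0,1)$ and $r\ge1$,*
$$\mathrm{err}_\gamma(f)\le\eta+(4K/\eta)^{768/\gamma^2}\,\overline{\mathcal V}(h,\mathcal E_{all})^{1/2},\tag{4.3}$$
$$\mathrm{err}_\gamma(f)\le\mathcal V_r(h,\mathcal E_{all})+8K\mathrm e^{-r\gamma^2/128}.\tag{4.4}$$

By (3.1), one may replace $\overline{\mathcal V}(h,\mathcal E_{all})$ by $s(\mathcal V_1(h,\mathcal E_{avail}))$ in both theorems. Inequality (4.4) is the standard random projection argument for margins [JL84, AV06]. Most of our work goes into the converse.

**Theorem 4.4 (Lower Bound).** *Consider either of the following regimes.*

- *(a) $\gamma\le\gamma_0$, condition (4.1) holds, and $T=cJ$.*
- *(b) $\zeta\in(0,1)$ is fixed, $\gamma\le\gamma_0(\zeta)$, $K\ge\gamma^{-C(\zeta)}$, and $T=\gamma^\zeta J$.*

*There are a problem with two training domains and one unseen domain, features of dimension $d\le CJ$, and a linear top model such that*
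$$\mathcal L_\gamma(\mathcal E_{avail},f)\le0.01,\qquad\mathcal L_0(\mathcal E_{all},f)\ge0.99,$$
*while every nonzero linear map $\Pi$ of rank at most $T$ satisfies*
$$\mathcal V(\Pi h,\mathcal E_{avail})=\mathcal V(\Pi h,\mathcal E_{all})=\mathrm e^{-T}.$$
*In particular, the expansion function $s(x)=x$ applies to $h$.*

**Discussion.** The problem in Theorem 4.4 has the same expansion function as an i.i.d. problem, yet the classifier fails almost completely. So the assumption that the loss splits over logits, presented as technical in [YXC+21], is essential. Classification error admits no bound of the form $\mathrm{poly}(K,d,1/\gamma)\cdot s(\mathcal V_1)$.

The example also passes other common tests of invariance. A domain discriminator of any depth has advantage at most $\mathrm e^{-T}$ if its first layer has at most $T$ units. Means, second moment matrices (in operator norm) and characteristic functions differ by at most $2\mathrm e^{-T}$. By Bochner's theorem, the same bound holds for the maximum mean discrepancy of every continuous, normalized, translation-invariant kernel.

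**Proof Sketch of Theorem 4.4.** Let $k\asymp\gamma^{-2}$.

**Step 1.** We build two random words that have the same law on every 1% of their positions. One word usually satisfies a *certificate*, which reads a $1/k$ fraction of the positions. The other usually violates a quarter of the entries of every certificate.

**Step 2.** We replace symbols by random codewords and add Gaussian noise. Certificates become linear functionals with a gap of order $k^{-1/2}$. The equality of local laws makes the characteristic functions exponentially close, which controls all low-dimensional projections.

**Step 3.** We use these functionals as the weights of $K$ classes, arranged so that every class is affected.

## 5 Consequences for Model Selection

The selection rule of [YXC+21] subtracts a multiple of an average variation from validation accuracy, although their bounds involve a supremum. Our results justify averaging when the directions are uniformly random. If a concave $s$ applies to $h$, Jensen's inequality gives $\overline{\mathcal V}(h,\mathcal E_{all})\le s(\overline{\mathcal V}(h,\mathcal E_{avail}))$, which can be inserted into (4.3). By Theorem 4.4(a), using the supremum improves the worst-case threshold by at most a constant factor in the exponent.

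With less invariance than the threshold requires, no rule is reliable.

**Corollary 5.1.** *In either regime of Theorem 4.4, there are two problems with identical training domains, and two candidate models, with the following properties. In both problems, each model has $\mathcal V_1=\mathrm e^{-T}$, and $s(x)=x$ applies to its features. In each problem, one model has worst-domain error at most $0.01$ and the other at least $0.99$. Every rule based on the training domains selects the worse model with probability at least $1/2$ in one of the problems.*

*Proof.* Let $P^1_y,P^2_y$ be the training laws and $P^3_y$ the unseen law in Theorem 4.4. Use inputs $(x_1,x_2)$ and models $g(x_1)$ and $g(x_2)$. The training laws are $P^e_y\otimes P^e_y$ for $e=1,2$. The unseen law is $P^3_y\otimes P^1_y$ in one problem and $P^1_y\otimes P^3_y$ in the other. The good model differs between the problems, while the input to the rule has the same law. ∎

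## 6 More Related Works

One line of theory asks how many training domains are needed [CRS+21, DHS25]. Our question concerns what invariance implies once it holds on all domains.

Quantitative Cramér–Wold theorems compare a distance with its sliced version. Sharp Hölder exponents are known for Wasserstein distances [BG24, CFMW25, NS26, Zig26], and they tend to zero as the dimension grows. Niles-Weed and Shkrob [NS26] also obtain Lipschitz comparisons when one measure is discrete and a structural condition holds. We allow arbitrary laws on the ball, in any dimension, and restrict the test functions instead. The passage from Gaussian smoothing to margins in (4.3) is familiar from PAC-Bayes analysis [LS02].

Step 1 belongs to the theory of bounded indistinguishability, which is dual to approximate degree [BIVW16]. Bun and Thaler [BT17] introduced recursive amplification based on the dual polynomial for OR [Špa08]. Sherstov [She22] obtained constant-width DNF formulas of approximate degree $n^{1-\zeta}$, and part (b) of Proposition 8.1 below is a form of his result. Jayaram et al. [JLMW26] use his formulas to prove near-optimal dimension lower bounds for embeddings of maximum inner product similarity.

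Those formulas do not yield Theorem 4.4(a). They lose a factor $n^\zeta$, and a false term may fail in just one literal, so the margin deteriorates as the width grows. Our construction keeps a constant fraction of violations throughout the recursion. It borrows the alternation of amplification and alphabet reduction from [Din07], secret sharing from [Sha79], and the redistribution of code symbols along an expander from [AEL95]. The Fourier estimate in Step 2 follows the principle that bounded independence plus noise fools products [HLV18].

## 7 Conclusion

For a linear top model with many classes, the invariance needed to preserve accuracy is $r+\ln(1/\varepsilon)\asymp\gamma^{-2}\ln K$. This is a worst-case statement about population distributions, and we have not optimized its constants. For $K$ polynomial in $1/\gamma$, our lower bound loses a factor $\gamma^\zeta$. We do not know whether that loss can be removed.

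## 8 Appendix: Proofs

Auxiliary notation is local to each subsection.

### 8.1 Proof of Theorem 4.2

Let $F$ be measurable with $|F|\le1$. Write $F(\sigma Z)=\sum_jF_j(Z)$ for its orthogonal decomposition by Hermite degree, so that $\sum_j\|F_j\|_2^2\le1$. Gaussian hypercontractivity [Jan97, Chapter 5] states that $\|F_j\|_q\le(q-1)^{j/2}\|F_j\|_2$ for $q\ge2$.

The functions $\exp(\langle x,Z\rangle/\sigma-\|x\|^2/2\sigma^2)$ and $\langle x,Z\rangle^j/(\sigma^jj!)$ have the same Hermite component of degree $j$. A change of measure therefore gives
$$\mathbb EF(x+\sigma Z)=\sum_{j\ge0}\frac{\mathbb E[F_j(Z)\langle x,Z\rangle^j]}{\sigma^jj!}.$$
For $\|x\|\le1$, the $j$th term is at most $\sigma^{-j}/\sqrt{j!}$ in absolute value. The series thus converges uniformly.

Let $\mu=P-Q$, let $\mu_z$ be its image under $\langle\cdot,z\rangle$, and put $\bar\varepsilon=\mathbb E_\beta\rho(\beta^\top P,\beta^\top Q)$. The total mass of $|\mu_Z|$ has mean $2\bar\varepsilon$. Apply Hölder's inequality first with respect to $|\mu_Z|$ and then with respect to $Z$. For $j\ge1$,
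$$
\begin{aligned}
\mathbb E\Big|F_j(Z)\int t^j\,d\mu_Z(t)\Big|
&\le(2\bar\varepsilon)^{1-1/p}\Big(\int\mathbb E\big|F_j(Z)\langle x,Z\rangle^j\big|^p\,d(P+Q)(x)\Big)^{1/p}\\
&\le2\bar\varepsilon^{1-1/p}\|F_j\|_{2p}\|Z_1\|_{2pj}^j\\
&\le2\bar\varepsilon^{1-1/p}(2p)^jj^{j/2}\|F_j\|_2 .
\end{aligned}
$$
The last line uses $\|Z_1\|_q\le\sqrt q$. The term $j=0$ integrates to zero. Cauchy–Schwarz and $j^j\le\mathrm e^jj!$ now give
$$\Big|\int\mathbb EF(x+\sigma Z)\,d\mu(x)\Big|\le2\bar\varepsilon^{1-1/p}\Big(\sum_j\frac{(4\mathrm ep^2/\sigma^2)^j}{j!}\Big)^{1/2}\le2\bar\varepsilon^{1-1/p}\mathrm e^{6p^2/\sigma^2}.$$
Taking the supremum over $F$ proves (4.2). For the risk bound, apply (4.2) to $P^e_y$ and $P^{e'}_y$ and average over $y$. ∎

### 8.2 Proof of Theorem 4.3

Suppose that every logit is perturbed by at most $\gamma/4$. A true margin at most $0$ then gives a perturbed margin at most $\gamma/2$. In turn, a perturbed margin at most $\gamma/2$ gives a true margin at most $\gamma$.

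For (4.3), take $\sigma^{-2}=32\gamma^{-2}\ln(4K/\eta)$. Adding $\sigma Z$ to the features moves some logit by more than $\gamma/4$ with probability at most $\eta/2$. Apply Theorem 4.2 with $p=2$ and the loss $\mathbf 1[\text{margin}\le\gamma/2]$. The exceptional event costs $\eta/2$ in each of the two domains being compared.

For (4.4), let $\Pi$ have independent $\mathcal N(0,1/r)$ entries, and replace $\langle A_y,v\rangle$ by $\langle\Pi A_y,\Pi v\rangle$. Apply the bound $\mathbb P(|\chi_r^2/r-1|>u)\le2\mathrm e^{-ru^2/8}$ with $u=\gamma/4$ to the vectors $A_y\pm v$. By polarization, some logit moves by more than $\gamma/4$ with probability at most $4K\mathrm e^{-r\gamma^2/128}$.

For fixed $\Pi$ and $y$, the perturbed margin depends only on $\Pi v$. Its law therefore changes by at most $\mathcal V_r(h,\mathcal E_{all})$ between domains. Average over $\Pi$ and $y$, and pay for the exceptional event twice. ∎

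### 8.3 Indistinguishable Words with Robust Certificates

A *certificate of width $W$* assigns symbols to exactly $W$ positions of a word. A word *satisfies* it if it agrees at all these positions.

An *$(N,W,D)$-pair* over a finite alphabet $\Gamma$ consists of random words $U^0,U^1\in\Gamma^N$ and a family of certificates of width $W$ such that:

- **(P1)** $U^0$ and $U^1$ have the same law on every set of fewer than $D$ positions.
- **(P2)** With probability at least $0.999$, $U^1$ satisfies some certificate.
- **(P3)** With probability at least $0.999$, $U^0$ disagrees with every certificate in at least $W/4$ positions.

Here $D$ is a positive integer, and necessarily $D\le N$.

**Proposition 8.1.**

*(a) For every large integer $k$, there is a $(kW,W,D)$-pair with $D\ge kW/100$ and with $W,\ \ln|\Gamma|\le(\ln k)^{O(\ln\ln\ln k)}$.*

*(b) For $\zeta\in(0,1)$ and $k\ge k_0(\zeta)$, there is a $(kW,W,D)$-pair with $D\ge k^{1-\zeta}$, $|\Gamma|\le k$, and $W$ depending only on $\zeta$.*

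The proof uses three lemmas. The first is a variant of Špalek's construction [Špa08].

**Lemma 8.2.** *Let $t\ge1$ and $L\ge2$ be integers, and let $m=Lt^2$. There are laws $\nu_0,\nu_1$ on $\{0,1\}^m$ that agree on every $t$ coordinates and satisfy*
$$\nu_1(z=0)=0,\qquad\nu_0(z\ne0)\le7/L,\qquad\nu_0(z_i=1)=\nu_1(z_i=1)\le6\sqrt t/m .$$

*Proof.* On the $t+2$ nodes $0,1,L,4L,\dots,Lt^2$, take the divided difference weights $\omega_x\propto\prod_{x'\ne x}(x-x')^{-1}$, normalized by $\omega_0=1$. They annihilate polynomials of degree at most $t$. Their signs alternate, so $\omega_1<0$. From
$$\prod_{i\in[t]\setminus\{j\}}|j^2-i^2|=\frac{(t-j)!\,(t+j)!}{2j^2}$$
we obtain
$$|\omega_{Lj^2}|=\frac{2}{Lj^2-1}\prod_{i=1}^j\Big(1-\frac j{t+i}\Big)\le\frac4{Lj^2}\,\mathrm e^{-j^2/(2t)}.$$

The positive and negative parts of $\omega$ have equal mass, which is at least $1$. For $\nu_0$, draw a Hamming weight from the normalized positive part, and then a uniform string of that weight. For $\nu_1$, use the negative part.

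The probability that $j\le t$ specified bits all equal $1$ is a polynomial of degree $j$ in the weight. Hence the laws agree on every $t$ coordinates. Finally, $\nu_0(z\neq0)\le\sum_j4/(Lj^2)\le7/L$, and the common mean weight is at most $4\sum_{j\ge1}\mathrm e^{-j^2/(2t)}\le6\sqrt t$. ∎

**Lemma 8.3.** *Let $|R|=n_*B$. Take $m$ independent, uniformly random partitions of $R$ into $n_*$ labelled blocks of size $B$, and call the $mn_*$ blocks cells. Suppose that $0<\theta\le1$ and*
$$t\ge2\theta m\ln(\mathrm e^2/\theta)+2\ln(\mathrm e^2B).$$
*With probability at least $1-1/\mathrm e$, the following holds for every set $S$ of at most $\theta mn_*$ cells: fewer than $n_*$ elements lie in more than $t$ cells of $S$.*

*Proof.* Fix the labels of the cells in $S$, and fix $I\subseteq R$ of size $n_*$. Let $Y$ count the incidences between $I$ and $S$. If $S$ contains a fraction $\theta_i$ of the $i$th partition, then any $j$ given elements all fall in these cells with probability at most $\theta_i^j$. Summing over subsets of $I$ in each partition gives
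$$\mathbb E2^Y\le\prod_i(1+\theta_i)^{n_*}\le\mathrm e^{\theta mn_*}.$$
So $\mathbb P(Y\ge tn_*)\le\mathrm e^{n_*(\theta m-t/2)}$. There are at most $(\mathrm e/\theta)^{\theta mn_*}$ choices of $S$ and $(\mathrm eB)^{n_*}$ choices of $I$. The union bound is at most $\mathrm e^{-n_*}$. ∎

The third lemma is the main construction. Fix integers $w\ge2000$, $H\ge0$ and $\ell_0\geq 1$, and set
$$\ell_{i+1}=\lceil3\ell_i/4\rceil,\qquad q_i=2^{\ell_i},\qquad n_{i+1}=q_i^{39}n_i,$$
where $n_0$ is a positive multiple of $q_0^{100}$. Assume that $q_H\ge w^2$, and put
$$N_H=w^Hn_H,\quad W_H=(w-400)^H,\quad D_H=n_H/q_H^{100},\quad\kappa_H=(1-1000/w)^H.$$

**Lemma 8.4.** *There are a randomized map $\mathrm{Enc}:[q_0]^{n_0}\to[q_H]^{N_H}$ and families $\mathcal C_{j,a}$ of certificates of width $W_H$, indexed by $(j,a)\in[n_0]\times[q_0]$, with the following properties.*

- ***Privacy.*** *For every set of fewer than $D_H$ output positions, the law of $\mathrm{Enc}(x)$ on that set depends on $x$ only through a fixed set of fewer than $n_0/q_0^{100}$ input positions.*
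- ***Decoding.*** *Call $j$ good if $\mathrm{Enc}(x)$ satisfies some member of $\mathcal C_{j,x_j}$ and, for every $a\ne x_j$, disagrees with every member of $\mathcal C_{j,a}$ in at least $\kappa_HW_H$ positions. For every $x$ and $j$, position $j$ is good with probability at least $1-1/q_0$.*

*Proof.* We use induction on $H$. For $H=0$, take the identity map and the certificates "$x_j=a$".

Let $H\ge1$. The induction hypothesis, started at $(\ell_1,n_1)$, provides an *inner* encoder with $H-1$ levels. Its privacy parameter is the same number $n_H/q_H^{100}$. Write $q=q_0\ge4\cdot10^6$, and set
$$B=q^{101},\quad t=q^{68},\quad L=q^3,\quad m=Lt^2=q^{139},\quad\theta=q^{-72},\quad n_*=n_0/q^{100}.$$
Call the elements of $R=[n_0]\times[q]$ *records*. Since $\theta m=t/q$, Lemma 8.3 applies. Fix partitions of $R$ that satisfy its conclusion. There are $mn_*=n_1$ cells. Number the records within each cell by $1,\dots,B$.

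*Encoding.*

1. Independently for each record $u=(j,a)$, draw $z^u\sim\nu_1$ if $x_j=a$, and $z^u\sim\nu_0$ otherwise.
2. Consider a cell of the $i$th partition. If exactly one of its records has $z_i^u=1$, the *content* of the cell is the number of that record. Otherwise its content is $0$.
3. Encode each content by a Reed–Solomon code over $\mathbb F_{q_1}$ of length $w$ and dimension $140$. This is possible because $q_1^{140}\ge q^{105}>B$ and $q_1\ge w$. Distinct codewords agree in at most $139$ coordinates.
4. For each $l\in[w]$, the $l$th coordinates of these codewords form a word in $[q_1]^{n_1}$. Apply the inner encoder independently to these $w$ words, and concatenate the $w$ resulting *parts*.

*Certificates.* To form a certificate for a record $u$, choose a cell containing $u$. Let $(\chi_1,\dots,\chi_w)$ be the codeword of the number of $u$ in that cell. Choose $w-400$ parts. In each chosen part $l$, choose an inner certificate asserting that the symbol at this cell is $\chi_l$. The union of these inner certificates has width $W_H$.

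*Privacy.* A set of fewer than $D_H$ output positions meets each part in fewer than $D_H$ positions. Given the cell contents, the parts are independent. By induction, the conditional law on this set depends only on the contents of a fixed set $S$ of cells, where
$$|S|\le wn_1/q_1^{100}\le wn_1/q^{75}\le\theta n_1.$$
These contents use $z_i^u$ only when the cell of $u$ in the $i$th partition belongs to $S$. The strings $z^u$ are independent, and the law of any $t$ bits of one string does not depend on $x$. So only the records lying in more than $t$ cells of $S$ carry any dependence on $x$. There are fewer than $n_*$ such records.

*Decoding.* Fix $x$ and $j$. Let $u=(j,x_j)$, and let $i$ be the first index with $z_i^u=1$. We exclude three events.

- Some record $(j,a)$ with $a\ne x_j$ has a nonzero string. This has probability at most $7q/L=7q^{-2}$.
- Another record in the $i$th cell of $u$ has its $i$th bit equal to $1$. Conditioning on $z^u$ bounds this probability by $6B\sqrt t/m=6q^{-4}$.
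- Some cell containing a record $(j,a)$, $a\in[q]$, fails to be good in at least $400$ of the inner encodings. There are at most $qm=q^{140}$ such cells. By conditional independence, this has probability at most $q^{140}(w/q_1)^{400}\le q^{140}q_1^{-200}\le q^{-10}$.

The sum is less than $1/q$. Suppose that none of the events occurs. The $i$th cell of $u$ then holds the number of $u$, and choosing $w-400$ parts in which this cell is good gives a satisfied certificate.

Now take any certificate for $(j,a)$ with $a\ne x_j$. Its cell does not hold the number of $(j,a)$. In at least $w-939$ of its chosen parts, the cell is good and the asserted symbol is false. The number of disagreements is therefore at least
$$(w-939)\,\kappa_{H-1}W_{H-1}\ge\kappa_HW_H.\qquad∎$$

**Proof of Proposition 8.1.** Apply Lemma 8.4 with $n_0=q_0^{100}$ and $H\le w/2000$, so that $\kappa_H\ge1/2$. Let $U^0$ and $U^1$ encode inputs whose first symbols are $1$ and $2$ respectively, and use the family $\mathcal C_{1,2}$. This is an $(N_H,W_H,D_H)$-pair. Its failure probabilities are at most $10^{-6}$, and (P3) holds with $W_H/2$ disagreements. We will use the estimate
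$$0\le\ell_i-(3/4)^i\ell_0\le3.$$

*Part (b).* Fix $H$ with $(3/4)^H<\zeta$, and let $w=2000H$. Increasing $\ell_0$ by one multiplies $N_H$ by at most a constant depending on $H$. Choose the largest $\ell_0$ with $N_H\le k$. Then $N_H\ge c_Hk$ and $q_H^{100}\le2^{300}k^{(3/4)^H}$. For large $k$, this gives
$$D_H=N_H/(w^Hq_H^{100})\ge k^{1-\zeta}.$$
Pad both words with a fixed symbol to length $kW_H$.

*Part (a).* Put $\Xi=\ln\ln k\cdot\ln\ln\ln k$, and choose
$$\ell_0=\lceil(\log_2k+C_1\Xi)/256\rceil,\qquad w=2000\lceil4\ln\ell_0\rceil.$$
Let $H$ be the largest index with $q_H\ge w^2$. Then $H\le4\ln\ell_0$ and $q_H\le w^3$. Also,
$$\log_2n_H=100\ell_0+39\sum_{i<H}\ell_i=256\ell_0+O(\ln\ell_0).$$
Hence $\log_2N_H$ and $\log_2D_H$ both equal $256\ell_0+O(\Xi)$, and $\ln W_H=O(\Xi)$. For large $k$, the implied constants do not depend on $C_1$. A sufficiently large absolute $C_1$ therefore gives
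$$kW_H\le D_H\le N_H\le k\,\mathrm e^{O(\Xi)}.$$

It remains to extend (P1) to a constant fraction of the positions. Set
$$n_*=kW_H,\quad B=\lceil N_H/n_*\rceil,\quad m=8\lceil\ln(\mathrm e^2B)\rceil,\quad t=m/2,\quad\theta=1/100.$$
Pad the words to length $n_*B$, and apply Lemma 8.3 to their positions.

Call a certificate *spread* if no cell contains two of its positions. A fixed certificate fails to be spread with probability at most $mW_H^2/n_*=mW_H/k$. By Markov's inequality and $1/2+1/\mathrm e<1$, we can fix partitions with two properties. They satisfy the conclusion of Lemma 8.3, and the probability that $U^1$ satisfies some certificate but no spread one is at most $2mW_H/k=o(1)$.

Embed the alphabet in a field $\mathbb F$ whose size lies between $\max(m+1,q_H)$ and twice that number. For each position, independently choose a uniform polynomial of degree at most $m/2$ whose constant term is the symbol at that position. Its values at $m$ fixed distinct nonzero points are the *shares* of the position. Each cell of the $i$th partition stores the $i$th shares of its $B$ members. The cells form a new word over $\Gamma=\mathbb F^B$, of length $mn_*=kW$, where $W=mW_H$.

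For each spread certificate, take as new certificates all assignments to its $W$ cells in which the shares of each of its positions come from a polynomial of degree at most $m/2$ with the prescribed constant term. We check the three properties.

- Any $m/2$ shares are independent of their symbol. So the law on any $kW/100$ cells depends on fewer than $n_*\le D_H$ old positions. This gives (P1) with $D=\lceil kW/100\rceil$.
- A satisfied spread certificate yields a satisfied new certificate. This gives (P2).
- Polynomials with different constant terms differ in at least $m/2$ shares. As the certificate is spread, its $W_H/2$ old disagreements yield at least $mW_H/4$ new ones. This gives (P3).

Finally, $W$ and $\ln|\Gamma|$ are at most $\mathrm e^{O(\Xi)}$. ∎

### 8.4 From Words to Features

**Proposition 8.5.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that an $(N,W,D)$-pair over $\Gamma$ exists with $N=kW$, and that $\ln K\ge C_0W\ln(N|\Gamma|)$. Put*
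$$T_0=\frac{c_0D\ln K}{W\ln(\mathrm eN/D)}.$$
*Then there are a dimension $d\le C_0k\ln K$, a linear top model, and laws $Q^0_y,Q^1_y$ on the unit ball such that, for every $y\in[K]$:*

1. *Under $Q^0_y$, the margin exceeds $1/(100\sqrt k)$ with probability at least $0.995$.*
2. *Under $Q^1_y$, the margin is negative with probability at least $0.995$.*
3. *$\rho(\Pi Q^0_y,\Pi Q^1_y)\le\mathrm e^{-T_0}/2$ whenever $\operatorname{rank}\Pi\le T_0$.*

*Proof.* Let $b=\lfloor(\ln K)/W\rfloor$ and $n=Nb$. Taking $C_0$ large ensures that $b$ exceeds any required absolute constant, and that $N|\Gamma|\le\mathrm e^{b/1000}$. Put $M=\lceil\mathrm e^{b/100}\rceil$ and $\tau=\mathrm e^{-b/300}$.

*A codebook.* There are vectors $v_{a,j}\in\{\pm1\}^b$, for $a\in\Gamma$ and $j\in[M]$, with pairwise inner products at most $b/2$, such that the functions
$$\varphi_a(\xi)=\frac1M\sum_j\mathrm e^{\mathrm i\langle\xi,v_{a,j}\rangle},\qquad\varphi(\xi)=\prod_{l=1}^b\cos\xi_l$$
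satisfy $\|\varphi_a-\varphi\|_\infty\le\tau$ for every $a$.

To see this, choose the vectors independently and uniformly. The inner product condition fails with probability at most $(|\Gamma|M)^2\mathrm e^{-b/8}$. Each $\varphi_a-\varphi$ is $2\pi$-periodic in every coordinate and $2$-Lipschitz in the $\ell_1$ norm. It therefore suffices to bound it by $\tau/2$ on a $\tau/4$-net with $\mathrm e^{O(b^2)}$ points. At each point, Hoeffding's inequality bounds the failure probability by $4\exp(-M\tau^2/16)$. Since $M\tau^2\ge\mathrm e^{b/300}$, the union bound succeeds.

*Characteristic functions.* For $\omega\in\{0,1\}$, replace each symbol $a$ of $U^\omega$ by $v_{a,j}$, with an independent uniform $j$. Call the result $V^\omega\in\{\pm1\}^n$. Its characteristic function at $(\xi_1,\dots,\xi_N)$ is
$$\mathbb E\prod_{i=1}^N\varphi_{U_i^\omega}(\xi_i)=\sum_{S\subseteq[N]}\prod_{i\notin S}\varphi(\xi_i)\ \mathbb E\prod_{i\in S}(\varphi_{U_i^\omega}-\varphi)(\xi_i).$$
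By (P1), the terms with $|S|<D$ do not depend on $\omega$. The two characteristic functions therefore differ everywhere by at most
$$2\sum_{j\ge D}(N\tau)^j\le4\mathrm e^{-7Db/3000}\le\mathrm e^{-Db/500}.$$

*Projections.* Let $G^\omega=V^\omega+Z/32$. Project orthogonally onto any subspace of dimension $r\ge1$. By Fourier inversion, the two projected densities differ pointwise by at most $\mathrm e^{-Db/500}(1024/2\pi)^{r/2}$.

The event $\|Z\|\le2\sqrt n$ fails with probability at most $\mathrm e^{-n/2}$, and on this event $\|G^\omega\|\le\frac{17}{16}\sqrt n$. An $r$-dimensional ball of radius $2\sqrt n$ has volume at most $(8\pi\mathrm en/r)^{r/2}$. The total variation distance between the projections is thus at most
$$\mathrm e^{-Db/500}(4096\,\mathrm en/r)^{r/2}+\mathrm e^{-n/2}.$$

Write $\Lambda=\ln(\mathrm eN/D)\ge1$. If $r\le T_0$, then $r\le2c_0Db/\Lambda$. The function $r\ln(4096\,\mathrm en/r)$ increases on $(0,n]$. So for a small enough $c_0$,
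$$\frac r2\ln\frac{4096\,\mathrm en}r\le c_0Db\Big(\ln\frac{2048}{c_0}+2\Big)\le\frac{Db}{1000}.$$

Define $x^\omega=G^\omega/(2\sqrt n)$ if $\|Z\|\le2\sqrt n$, and $x^\omega=0$ otherwise. Then $\|x^\omega\|\le17/32$. Under any linear map of rank at most $T_0$, the laws of $x^0$ and $x^1$ are at distance at most
$$\mathrm e^{-Db/1000}+3\mathrm e^{-n/2}\le\mathrm e^{-T_0}/2.\tag{8.1}$$

*Linear functionals.* Take a certificate that assigns the symbols $(a_i)_{i\in S}$, and any indices $(j_i)_{i\in S}$. Form the unit vector $u\in\mathbb R^n$ whose $i$th block is $v_{a_i,j_i}/\sqrt{Wb}$ for $i\in S$, and zero otherwise. Let $\mathcal U$ be the set of all these vectors. Then
$$1\le|\mathcal U|\le(N|\Gamma|M)^W\le\mathrm e^{Wb/10}\le\lfloor K/2\rfloor.$$

On the event in (P2), we have $\max_u\langle u,V^1\rangle=\sqrt{Wb}$. On the event in (P3), we have $\max_u\langle u,V^0\rangle\le\frac78\sqrt{Wb}$. Also $\max_u|\langle u,Z\rangle|\le\sqrt{Wb}$, except with probability $2\mathrm e^{-0.4Wb}$. With $\lambda=1/(2\sqrt k)$, each of the following therefore holds with probability at least $0.995$:
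$$\max_{u\in\mathcal U}\langle u,x^0\rangle\le\tfrac{29}{32}\lambda,\qquad\max_{u\in\mathcal U}\langle u,x^1\rangle\ge\tfrac{31}{32}\lambda.\tag{8.2}$$

*Classes.* Split $[K]$ into two groups, each of size at least $\lfloor K/2\rfloor$. Assign vectors $u_y\in\mathcal U$ so that each group uses all of $\mathcal U$. Choose unit vectors $\iota_y$ in dimension $O(\ln K)$, with pairwise inner products at most $1/2$ within each group and $0$ across the groups. Normalized random sign vectors in two orthogonal subspaces achieve this.

Take $A_0=0$, and define the weights and the laws by the following table.

| Class $y$ | Weight $A_y$ | $Q_y^\omega$ is the law of |
|---|---|---|
| first group | $(u_y,\,0,\,\iota_y)/\sqrt2$ | $(0,\,x^\omega,\,\frac{30}{32}\lambda\iota_y)$ |
| second group | $(0,\,u_y,\,\iota_y)/\sqrt2$ | $(x^\omega,\,0,\,\frac{30}{32}\lambda\iota_y)$ |

These features lie in the unit ball, in dimension $2n+O(\ln K)$. Multiply all logits by $\sqrt2$. The correct class then scores $\frac{30}{32}\lambda$, and the other classes in its group score at most $\frac{15}{32}\lambda$. The best class in the opposite group scores $\max_u\langle u,x^\omega\rangle$.

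Since $\lambda/(32\sqrt2)>1/(100\sqrt k)$, claims 1 and 2 follow from (8.2). The feature vector is an affine function of $x^\omega$, so claim 3 follows from (8.1). ∎

### 8.5 Proof of Theorem 4.4

Let $k=\lfloor(100\gamma)^{-2}\rfloor$.

In regime (a), use Proposition 8.1(a). Condition (4.1) implies the hypothesis of Proposition 8.5. Since $D\ge N/100$, we get $T_0\ge cJ$.

In regime (b), use Proposition 8.1(b) with $\zeta/4$. The hypothesis of Proposition 8.5 holds for $K\ge\gamma^{-C(\zeta)}$, and for small $\gamma$,
$$T_0\ge c_\zeta\,k^{1-\zeta/4}\ln K/\ln k\ge\gamma^\zeta J.$$

In both regimes $T\le T_0$, and $\varepsilon=\mathrm e^{-T}\le0.005$ once $\gamma$ is small enough. Let $\mathcal X$ be the unit ball and let $h$ be the identity. Write $\delta_0$ for the point mass at the origin and $\upsilon$ for the uniform law on the ball. Take $\mathcal E_{avail}=\{1,2\}$ and $\mathcal E_{all}=\{1,2,3\}$, with
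$$
\begin{aligned}
P^1_y&=(1-\varepsilon)Q^0_y+\varepsilon\delta_0,\\
P^2_y&=(1-\varepsilon)Q^0_y+\varepsilon\upsilon,\\
P^3_y&=(1-\varepsilon)Q^1_y+\tfrac\varepsilon2(\delta_0+\upsilon).
\end{aligned}
$$
Then $\mathcal L_\gamma(\mathcal E_{avail},f)\le0.005+\varepsilon\le0.01$, and $\mathcal L_0(\mathcal E_{all},f)\ge0.995(1-\varepsilon)\ge0.99$.

Let $\Pi\ne0$ have rank at most $T$. The law $\Pi\upsilon$ has no atom at the origin, so $\rho(\Pi P^1_y,\Pi P^2_y)=\varepsilon$. For $e=1,2$,
$$\rho(\Pi P^e_y,\Pi P^3_y)\le\rho(\Pi Q^0_y,\Pi Q^1_y)+\varepsilon/2\le\varepsilon.$$
Both variations therefore equal $\varepsilon$. ∎

### 8.6 Proof of Theorem 4.1

In part 1, either $r\ge CJ/2$ or $\varepsilon\le K^{-C/(2\gamma^2)}$. In the first case, (4.4) gives $\mathrm{err}_\gamma(f)\le\varepsilon+8K^{1-C/256}$. In the second, (4.3) with $\eta=0.005$ gives
$$\mathrm{err}_\gamma(f)\le0.005+\big((800K)^{768}K^{-C/4}\big)^{1/\gamma^2}.$$
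Both bounds are at most $\varepsilon+0.01$ for a large enough absolute $C$.

In part 2, we have $r\le T$ and $\varepsilon\ge\mathrm e^{-T}$, where $T=cJ$. The problem of Theorem 4.4(a) is therefore admissible in Definition 3.2, and it has $\mathrm{err}_\gamma(f)\ge0.98$. ∎

## References

- [AEL95] N. Alon, J. Edmonds, M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS, 1995.
- [AV06] R. Arriaga, S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 2006.
- [BG24] S. Bobkov, F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
- [BIVW16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
- [BT17] M. Bun, J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. arXiv:1703.05784.
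- [CFMW25] G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465.
- [CRS+21] Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. arXiv:2106.09913.
- [DHS25] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [GUA+16] Y. Ganin et al. Domain-adversarial training of neural networks. *JMLR*, 2016.
- [HLV18] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. *SIAM J. Comput.*, 2018.
- [Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- [JL84] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
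- [JLMW26] R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.
- [LPWK18] H. Li, S. J. Pan, S. Wang, A. Kot. Domain generalization with adversarial feature learning. CVPR, 2018.
- [LS02] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NIPS, 2002.
- [NS26] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
- [Sha79] A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- [She22] A. Sherstov. The approximate degree of DNF and CNF formulas. arXiv:2209.01584.
- [Špa08] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.
- [SS16] B. Sun, K. Saenko. Deep CORAL: correlation alignment for deep domain adaptation. ECCV Workshops, 2016.
- [YXC+21] H. Ye, C. Xie, T. Cai, R. Li, Z. Li, L. Wang. Towards a theoretical framework of out-of-distribution generalization. arXiv:2106.04496.
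- [Zai94] A. Yu. Zaitsev. Instability of the inversion of the Radon transform. *Zap. Nauchn. Sem. POMI* 216, 1994.
- [Zig26] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
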